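# Privacy Amplification Beyond Fixed Step Sizes: Composition Is Tight for the Last Iterate of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex losses over a bounded domain, the last iterate of noisy stochastic gradient descent stops losing privacy after a burn-in period. Altschuler and Talwar (2022), who proved this, asked whether a similar guarantee holds with adaptive step sizes. We give a negative answer for Adam and RMSProp, including their versions with a single scalar step size. In constant dimension, we construct smooth convex losses on which the last iterate has Rényi privacy loss $\Omega(T/n^2)$ after $T=\Theta(n^2)$ steps on $n$ records. This is the rate that composition gives for releasing the whole trajectory. With the same noise and a comparable step size, the privacy loss of noisy SGD can be as small as $O(n^{-1/2+\gamma})$ for all $T$, where $\gamma>0$ is arbitrarily small. We also show that private Adam can remember its initialization for superpolynomially many steps on a two-dimensional convex problem. Both results follow from a simulation property: on suitable convex losses, half of Adam's degrees of freedom follow an arbitrary prescribed vector field.

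## 1 Introduction

Differentially private training usually accesses a dataset of losses $f_1,\dots,f_n$ through noisy minibatch gradients
$$g_t=\frac1b\sum_{i\in B_t}\nabla f_i(x_{t-1})+Z_t,\qquad Z_t\sim N(0,\sigma^2I)$$
(Bassily et al., 2014; Abadi et al., 2016). Noisy-SGD moves along $-g_t$ with a fixed step size. DP-Adam passes the same gradients to Adam (Kingma and Ba, 2015), which rescales them by a running estimate of their magnitude. Composition bounds the privacy loss of both methods by a quantity that grows linearly in the number of steps $T$.

Composition charges for every intermediate gradient, although typically only the final model is released. For Noisy-SGD on smooth convex losses, this charge is excessive. Gradient steps are nonexpansive, so later noise conceals the influence of earlier data (Feldman et al., 2018). On a bounded domain, the privacy loss of the last iterate therefore reaches a plateau (Altschuler and Talwar, 2022). Altschuler and Talwar ask whether comparable guarantees hold for algorithms with adaptive step sizes.

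There is reason to expect a positive answer. When the injected noise dominates Adam's second-moment estimate, the step sizes are nearly constant, and DP-Adam resembles Noisy-SGD with momentum (Tang et al., 2024).

We prove that the answer is negative: *on smooth convex losses, the last iterate of DP-Adam can lose privacy at the composition rate long after Noisy-SGD has reached its plateau.* This happens even though noise dominates the second-moment estimate in our instances.

The cause is that a sampled record slightly changes the preconditioner applied to its own gradient. Different records thus descend in different metrics, and a sum of convex gradients taken in different metrics need not be monotone. We show that two metrics, however close, suffice to produce any smooth vector field. We then choose a field that records the running sum of the noisy gradients as a position along a long curve inside the unit ball.

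### 1.1 Summary of contributions

- **A tight privacy lower bound.** For learning rates $n^{-1}\le\eta\le n^{-1/2-\gamma}$ and $T=\Theta(n^2)$, the last iterate of DP-Adam attains the composition rate in dimension $O(1/\gamma)$ (Theorem 1). The gap from Noisy-SGD reaches a factor of order $n^{1/2-\gamma}$, and the leading constant of the lower bound is explicit.

- **Failure to forget.** In dimension two, the iterates of DP-Adam can reveal which of two initializations was used for more than any polynomial number of steps (Theorem 2). The empirical risk in this example is a positive definite quadratic.

Both results hold for every fixed batch size and noise level, and for coordinatewise as well as scalar adaptivity.

| Algorithm | Type | Quantity | Bound | Reference |
|---|---|---|---|---|
| Noisy-SGD, DP-Adam | Upper | Privacy loss | $O(\alpha L^2T/(n^2\sigma^2))$ | Composition |
| Noisy-SGD | Upper | Privacy loss | $O(\alpha LD/(n\eta\sigma^2))$ for all $T$ | Altschuler and Talwar (2022) |
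| DP-Adam | Lower | Privacy loss | $\Omega(\alpha L^2T/(n^2\sigma^2))$ for $T=\Theta(n^2)$ | Theorem 1 |
| Noisy-SGD | Upper | Time to forget $x_0$ | $O(D^2/(\eta^2\sigma^2))$ | Altschuler and Talwar (2023) |
| DP-Adam | Lower | Time to forget $x_0$ | Superpolynomial in $1/\eta$ | Theorem 2 |

*Table 1: Last-iterate bounds for smooth convex losses. Here $\alpha$ is the Rényi order, $L$ the Lipschitz constant and $D$ the diameter of the domain.*

### 1.2 Related work

**Privacy of the last iterate.** Feldman et al. (2018) introduced privacy amplification by iteration. Bounds that are uniform in $T$ were proved by Chourasia et al. (2021) for strongly convex losses and by Altschuler and Talwar (2022) for convex losses, and were sharpened by Bok et al. (2024). Asoodeh and Diaz (2023) and Chien and Li (2025) obtain weaker plateaus without convexity. These works use nonadaptive step sizes.

**Lower bounds with hidden iterates.** The closest negative results are due to Annamalai (2024) and Cebere et al. (2025). They show that hiding the iterates of private SGD may give no amplification when the loss is nonconvex or the gradients are crafted freely. Our losses satisfy all the assumptions of the convex upper bound. To our knowledge, no earlier result separates adaptive from nonadaptive methods under these assumptions.

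**The mean dynamics of Adam.** The dependence of Adam's denominator on the current sample underlies the nonconvergence examples of Reddi et al. (2018). Dereich and Jentzen (2024) study the resulting mean vector field, and Malladi et al. (2022) derive diffusion approximations. Our averaging argument uses the martingale decomposition of Gordin (1969) and the corrector method of stochastic approximation (Kushner and Yin, 2003).

**Noncontractivity and analog codes.** Asi et al. (2021) show that a mirror descent step can expand distances. Vansover-Hager et al. (2026) obtain sustained expansion by pairing a convex objective with a varying, well-conditioned metric. Lemma 5 uses an averaged form of that pairing. The curve on which we store information is a torus curve of the kind used for analog error correction (Vaishampayan and Costa, 2003).

## 2 Preliminaries

**Setting.** The domain $\mathcal W$ is the closed Euclidean unit ball of $\mathbb R^d$, so $D=2$, and $\Pi$ is the Euclidean projection onto it. A loss is *admissible* if it is $C^2$, convex, $L$-Lipschitz and $1$-smooth on $\mathcal W$. Two datasets of $n$ losses are *adjacent* if they differ in one loss. Each batch $B_t$ is a uniformly random $b$-subset of $[n]$, and all batches and noise vectors are independent.

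**Algorithms.** Noisy-SGD is the iteration $x_t=\Pi(x_{t-1}-\eta g_t)$. DP-Adam starts from $m_0=v_0=0$ and computes
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)Sg_t^2,\qquad x_t=\Pi\Big(x_{t-1}-\frac{\eta\,\hat m_t}{\tau+\sqrt{\hat v_t}}\Big).$$
Here $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. Squares, roots and quotients are entrywise. We assume $\tau>0$ and the usual condition $0\le\beta_1<\sqrt{\beta_2}<1$.

The matrix $S$ is either $I$, which gives standard Adam, or $\mathbf 1\mathbf 1^\top/d$, which gives a single adaptive step size. Our proofs are unchanged without the bias correction, so they cover RMSProp ($\beta_1=0$).

**Privacy.** For $\alpha>1$, the Rényi divergence is $D_\alpha(\mathsf P\|\mathsf Q)=\frac1{\alpha-1}\log\mathbb E_{\mathsf Q}(d\mathsf P/d\mathsf Q)^\alpha$. We apply it to random variables through their laws.

**Definition 1** (Mironov, 2017)**.** An algorithm is $(\alpha,\varepsilon)$-*Rényi differentially private* (RDP) if its outputs $x_T,x_T'$ on any two adjacent datasets satisfy $D_\alpha(x_T\|x_T')\le\varepsilon$.

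**The nonadaptive benchmark.** Altschuler and Talwar (2022) prove that if the losses are admissible, $\eta\le2$ and $\sigma>8\sqrt2L/b$, then Noisy-SGD is $(\alpha,\varepsilon)$-RDP with
$$\varepsilon\le C_0\,\frac{\alpha L^2}{n^2\sigma^2}\min\Big\{T,\frac{Dn}{L\eta}\Big\}.\tag{1}$$
The constant $C_0$ is absolute. The order $\alpha$ must lie below a threshold that tends to infinity with $n$ when $b,\sigma,L$ are fixed. The term proportional to $T$ comes from composition, so it applies to DP-Adam as well. We use (1) only for comparison.

## 3 Privacy Loss Under Adaptive Step Sizes

Our main result shows that the second term of (1) has no counterpart for DP-Adam. We measure time by $\mu=2L\sqrt T/(n\sigma)$. Releasing $T$ noisy full-batch gradients has worst-case privacy loss exactly $\alpha\mu^2/2$.

**Theorem 1.** *Fix $L,\sigma,b,\beta_1,\beta_2,\tau$, either choice of $S$, and $\gamma\in(0,1/2]$. Let $d=4\lceil20/\gamma\rceil+6$. There is $\chi>0$ with the following property. Let $n\to\infty$, and let $\eta$ and $T$ depend on $n$ so that*
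$$n^{-1}\le\eta\le n^{-1/2-\gamma},\qquad \frac{2L\sqrt T}{n\sigma}\to\mu\in(0,\infty).$$
*For all large $n$, there are an initialization, two adjacent datasets of admissible losses, and a measurable function $\Phi_n:\mathcal W\to\mathbb R$ such that the last iterates of DP-Adam satisfy*
$$\Phi_n(x_T)\Rightarrow N(\chi\mu/2,1),\qquad \Phi_n(x_T')\Rightarrow N(-\chi\mu/2,1).$$
*Consequently, for every $\alpha>1$,*
$$\liminf_{n\to\infty}D_\alpha(x_T\|x_T')\ge\chi^2\,\frac{\alpha\mu^2}{2}.$$
*If $\beta_2>1/2$, then*
$$\chi^2\ge\frac{2\beta_2-1}{3-2\beta_2+(1-\beta_2)L^2/(2b^2\sigma^2)}.\tag{2}$$

For the default $\beta_2=0.999$ and $\sigma\ge L/b$, inequality (2) gives $\chi>0.997$. In the noise range of (1), the lower bound matches composition up to a constant factor.

To see the separation, take $\eta=n^{-1/2-\gamma}$. By (1), Noisy-SGD with any step size of this order has $\varepsilon=O(n^{-1/2+\gamma})$, on all admissible datasets and for all $T$. For DP-Adam, the sign of $\Phi_n(x_T)$ identifies the dataset with error as small as we like once $\mu$ is large. Thus, given any $\varepsilon<\infty$ and $\delta<1$, its last iterate fails to be $(\varepsilon,\delta)$-differentially private at some $T=O(n^2)$.

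We outline the argument here and give the complete proof in Appendix A.

*Proof sketch.* Split the coordinates into two equal blocks, $x=(x^{(1)},x^{(2)})$, and let $\Sigma=\operatorname{diag}(I,-I)$. We use two types of records. Each loss is a linear function plus a small convex function $\eta q_\pm$. The linear part lies in the first block for type $+$ and in the second block for type $-$. The linear parts cancel on average, but they enlarge Adam's denominator when they are sampled. As a result, the mean drift is proportional to
$$-(I-\kappa\Sigma)\nabla q_+-(I+\kappa\Sigma)\nabla q_-$$
for some $\kappa>0$.

Take $q_\pm$ proportional to $Q\pm C$. The function $C$ cancels from the empirical risk, while Adam's drift becomes $-\nabla Q+\kappa\Sigma\nabla C$. The matrix $\Sigma$ exchanges the coordinates $y=(x^{(1)}+x^{(2)})/\sqrt2$ and $s=(x^{(1)}-x^{(2)})/\sqrt2$. Given a vector field $F$, put
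$$Q=\tfrac{a'}2\|y\|^2+\tfrac a2\|s\|^2,\qquad C=\kappa^{-1}\langle y,F(s)+as\rangle.$$
For $a'\gg a\gg1$, both $Q+C$ and $Q-C$ are convex, and the drift of $s$ is exactly $F(s)$.

The record in which the datasets differ pushes one coordinate $u$ of $s$. We let $F$ return $u$ to zero while advancing the other coordinates along a long curve, in proportion to the displacement removed. A large gear ratio makes the noise in those other coordinates negligible. The final position on the curve then reveals the sum of all $T$ noisy inputs to $u$. ∎

## 4 Persistence of the Initialization

The plateau in (1) comes from forgetting. Two runs of Noisy-SGD with $\eta\le2$, on the same admissible dataset and from arbitrary initial points, satisfy
$$D_\alpha(x_T\|x_T')\le\frac{\alpha D^2}{2\eta^2\sigma^2T}$$
(Feldman et al., 2018; Altschuler and Talwar, 2023). For DP-Adam, no polynomial bound on the forgetting time is possible.

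**Theorem 2.** *Fix the parameters as in Theorem 1, but let $d=2$. For all large $n$ and $n^{-1}\le\eta\le n^{-1/2-\gamma}$, there are a dataset of admissible losses and two initial points with the following properties. The empirical risk is a positive definite quadratic. For every constant $c$, the DP-Adam runs from the two points satisfy*
$$\min_{T\le n^c}\mathrm{TV}(x_T,x_T')\to1\qquad\text{as }n\to\infty.$$

The proof, in Appendix B, applies the same construction to a field with two stable equilibria. In particular, further noisy training with Adam need not erase what an initial model encodes, even on a convex problem.

## 5 Discussion and Limitations

Convexity, smoothness and a bounded domain do not give Adam the last-iterate guarantee of Noisy-SGD. A privacy accountant that applies (1) with an effective step size in place of $\eta$ can underestimate the loss by a polynomial factor. In our instances, clipping at norm $L$ never acts, and the projection is inactive with probability tending to one. The failure is therefore due to adaptivity alone.

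**Open questions.**

- Our mechanism requires a sampled record to affect its own preconditioner. It does not cover full-batch Adam, methods with delayed preconditioners, or AdaGrad, where this effect decays over time.
- The condition $\eta\le n^{-1/2-\gamma}$ keeps one record's signal above the averaging error. We do not know whether composition remains tight at larger learning rates.

**Limitations.** The results are worst-case and asymptotic in $n$, with the batch size and moment parameters fixed. The required $n$ may be very large. Theorem 1 rules out a plateau at the level of (1), but it does not assert that the privacy loss diverges as $T\to\infty$ for fixed $n$ and $\eta$.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.
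- J. Altschuler, K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*, 2023.
- M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv, 2023.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.
- P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. AMS*, 1961.
- J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.
- T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. *ICLR*, 2025.
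- E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. *ICLR*, 2025.
- R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv, 2024.
- T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.
- V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR*, 1969.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.
- S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*, 2022.
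- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- Q. Tang, F. Shpilevskiy, M. Lécuyer. DP-AdamBC: Your DP-Adam is actually DP-SGD (unless you apply bias correction). *AAAI*, 2024.
- V. Vaishampayan, S. Costa. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. *IEEE Trans. Inf. Theory*, 2003.
- S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv, 2026.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Constants may depend on the fixed parameters, but not on $n$, $\eta$ or time indices. We take $n$ large and write "w.h.p." for "with probability tending to one". Set
$$\beta=\sqrt{\beta_2},\qquad P=n^{\gamma/20},\qquad\Gamma=P^{17}.$$
The assumption on $\eta$ gives
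$$1/n\le\eta,\qquad \eta\Gamma^2\le n\eta^2\Gamma^2\le P^{-6}.\tag{3}$$

We write $Y=O_*(a)$ if $\|Y\|_{L^p}\le C_p\,a$ for every finite $p$. When such a bound is stated on an event, it refers to $Y$ times the indicator of that event. We use two standard facts.

- **(F1)** Polynomially many $O_*(a)$ variables are w.h.p. all at most $Pa$ in norm. This follows from Markov's inequality with large $p$ and a union bound.
- **(F2)** If $Y_t=O_*(a_t)$ are martingale differences, then $\max_t\|\sum_{t'\le t}Y_{t'}\|=O_*\big((\sum_ta_t^2)^{1/2}\big)$. This follows from the inequalities of Burkholder, Doob and Minkowski.

**Construction.** We first express Adam's update as a function of the gradient history. For $\mathbf g=(\mathbf g_0,\mathbf g_1,\dots)$, indexed by lag, let $\|\mathbf g\|_\beta^2=\sum_l\beta^{2l}\|\mathbf g_l\|^2$. When this is finite, define
$$m(\mathbf g)=(1-\beta_1)\sum_l\beta_1^l\mathbf g_l,\qquad \nu_j(\mathbf g)^2=(1-\beta_2)\sum_l\beta_2^l(S\mathbf g_l^2)_j,\qquad U_j=\frac{m_j}{\tau+\nu_j}.$$

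Let $d=2k$, where $k$ is for now any fixed positive integer. Define $\Sigma$ and the orthonormal coordinates $(y,s)\in\mathbb R^k\times\mathbb R^k$ as in Section 3. Let $e=(e_1-e_{k+1})/\sqrt2$, so that $\langle e,x\rangle=s_1$. The dataset has a parameter $\vartheta\in\{-1,0,1\}$ and consists of the following records.

- For every $j\in[d]$ and each sign, there are $\lfloor n/(4dP)\rfloor$ records with $c_i=\pm\frac L2e_j$. Their type is $+$ if $j\le k$ and $-$ otherwise. Their loss is $\langle c_i,x\rangle+\eta q_+(x)$ or $\langle c_i,x\rangle+\eta q_-(x)$, according to type.
- Record $n$ has no type. Its loss is $\langle c_n,x\rangle$, where $c_n=\vartheta Le$.
- All other records have no type, zero loss, and $c_i=0$.

The functions $q_\pm$ are specified in Lemma 5 and do not depend on $\vartheta$. The datasets with $\vartheta=\pm1$ are therefore adjacent.

Extend the i.i.d. sequence $\omega_t=(B_t,Z_t)$ to all $t\in\mathbb Z$, and let $\mathcal F_t=\sigma(\omega_{t'}:t'\le t)$. Let $\pi_t^\pm$ be the fraction of $B_t$ of type $\pm$, and put
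$$\xi_t=Z_t+\frac1b\sum_{i\in B_t}c_i,\qquad \boldsymbol\xi_t=(\xi_t,\xi_{t-1},\dots).$$
Then $g_t=\xi_t+\eta\sum_\pm\pi_t^\pm\nabla q_\pm(x_{t-1})$.

**Auxiliary lemmas.** The next seven lemmas are proved in Appendix A.2. The first allows us to expand the update around $\boldsymbol\xi_t$.

**Lemma 3** (Regularity)**.** *With respect to $\|\cdot\|_\beta$, the map $U$ is bounded and has a bounded, Lipschitz Fréchet derivative. Hence its Jacobian $\partial_lU$ with respect to $\mathbf g_l$ has norm and Lipschitz constant $O(\beta^l)$.*

Define the stationary sequences
$$A_t=U(\boldsymbol\xi_t),\qquad J_t^\pm=\sum_{l\ge0}\pi_{t-l}^\pm\,\partial_lU(\boldsymbol\xi_t),$$
and let $\bar A=\mathbb EA_t$. None of these depends on $q_\pm$. The matrices $\mathbb EJ_t^\pm$ are the mean preconditioners of the two types.

**Lemma 4** (Two metrics)**.** *For $\vartheta=0$, we have $\mathbb EJ_t^\pm=J_0(I\mp\kappa\Sigma)$, where $J_0$ is a positive scalar of order $1/P$ and $\kappa$ converges to a limit in $(0,1)$. For $\vartheta=\pm1$, these expectations change by $O(1/n)$.*

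**Lemma 5** (Convex realization of a field)**.** *Let $F:\mathbb R^k\to\mathbb R^k$ be smooth, with $\|F\|,\|DF\|,\|D^2F\|\le P^{13}$ on the unit ball. Set $a=2P^{13}/\kappa$ and*
$$Q=\tfrac12P^{16}\|y\|^2+\tfrac a2\|s\|^2,\qquad C=\kappa^{-1}\langle y,F(s)+as\rangle,\qquad q_\pm=\frac{Q\pm C}{2J_0}.$$
*Then all losses are admissible. On $\mathcal W$, the field $V=-\sum_\pm J_0(I\mp\kappa\Sigma)\nabla q_\pm$ has components*
$$V_s=F(s),\qquad V_y=-P^{16}y+O(P^{13}),$$
*and $\nabla q_\pm$, $\nabla^2q_\pm$, $V$ and $DV$ are $O(\Gamma)$.*

To remove Adam's memory, we use Gordin's decomposition. Call a stationary sequence $Y_t=Y(\omega_t,\omega_{t-1},\dots)$ *fading* if $Y_t=O_*(1)$ and, for every $l$, independently resampling $(\omega_{t'})_{t'\le t-l}$ changes $Y_t$ by $O_*(\beta^l)$. Products of fading sequences are fading, by Hölder's inequality. By Lemma 3, $A_t$ and $J_t^\pm$ are fading.

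**Lemma 6** (Decomposition)**.** *A fading sequence can be written as $Y_t=\mathbb EY_t+M_t-H_t+H_{t-1}$, where $M_t$ and $H_t$ are fading and $M_t$ is an $\mathcal F_t$-martingale difference.*

From now on, $(M_t,H_t)$ denotes this decomposition for $A_t$, and $(M_t^\pm,H_t^\pm)$ denotes it for $J_t^\pm$. With $q_\pm$ as in Lemma 5, define the martingale differences
$$N_t=-M_t-\eta\sum_\pm M_t^\pm\nabla q_\pm(x_{t-1})=-M_t+O_*(\eta\Gamma).$$

**Lemma 7** (Martingale form)**.** *The iterates satisfy $x_t-x_{t-1}=O(\eta)$. There is an adapted process $X_t=x_t+O_*(\eta)$ such that, on the event $\max\{\|x_{t-1}\|,\|X_{t-1}\|\}\le0.9$,*
$$X_t-X_{t-1}=\eta N_t+\eta^2V(X_{t-1})-\eta\bar A+O_*(\eta^3\Gamma^2).\tag{4}$$

**Lemma 8** (Signal and noise)**.** *There are constants $\psi,\varsigma>0$ such that:*

1. *$\bar A=O(1/n)$ and $n\langle e,\bar A\rangle\to\vartheta b\psi$.*
2. *$\mathbb EM_tM_t^\top$ is within $O((\log n)/n)$ of a multiple of $I$.*
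3. *$T^{-1/2}\sum_{t\le T}\langle e,N_t\rangle\Rightarrow N(0,\varsigma^2)$ as $n,T\to\infty$.*
4. *The constant $\chi=b\sigma\psi/(L\varsigma)$ satisfies (2) when $\beta_2>1/2$.*

The last lemma controls coordinates that have a restoring drift. Let $T$ be at most polynomial in $n$. Let $\mathcal T$ be a closed subset of $\{\|x\|\le3/4\}$ that contains $x_0$, and define
$$t_*=\min\big\{T,\ \inf\{t\ge0:X_t\notin\mathcal T\}\big\},\qquad\mathcal G=\{\|X_t-x_t\|\le P\eta\text{ for all }t\le T\}.$$
By (F1), $\mathcal G$ holds w.h.p. On $\mathcal G$ we have $\|X_t-X_{t-1}\|\le3P\eta$, and (4) holds for $1\le t\le t_*$.

**Lemma 9** (Confinement)**.** *Let $f(x_0)=0$, and let the first two derivatives of $f$ be $O(1)$ on the $3P\eta$-neighborhood of $\mathcal T$. Suppose that $|\langle\nabla f,V\rangle+\lambda f|\le B$ on $\mathcal T$, where $B\ge1$ and $1\le\lambda\le\eta^{-2}$. Then w.h.p.*
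$$|f(X_t)|\le P\big(\lambda^{-1/2}+B/\lambda\big)\qquad\text{for all }t\le t_*.$$

**Proof of Theorem 1.**

*Step 1: the curve.* Let $K=\lceil20/\gamma\rceil$, so that $P^K\ge n$, and take $k=2K+3$. Write $s=(u,z,w)\in\mathbb R\times\mathbb C\times\mathbb C^K$, so that $u=\langle e,x\rangle$. Define
$$G(\varphi)=\frac1{4\sqrt K}\big(\exp(\mathrm i\varphi/P),\dots,\exp(\mathrm i\varphi/P^K)\big).$$
Consider the map $(\rho,\varphi,r)\mapsto(z,w)$ given by
$$z=\tfrac12\exp(\rho+\mathrm i\varphi),\qquad w=G(\varphi)+r,\qquad\text{for }|\varphi|<n,\quad|\rho|<3P^{-2},\quad\|r\|<3P^{-2}.$$

This map is injective. Two distinct preimages of one point would have $2\pi\le|\varphi-\varphi'|<2P^K$. For the smallest $j\ge1$ with $|\varphi-\varphi'|\le2P^j$, the angle $|\varphi-\varphi'|/P^j$ lies in $(2/P,2]$. Hence
$$\|r-r'\|=\|G(\varphi)-G(\varphi')\|\ge\frac1{4\sqrt KP}>6P^{-2},$$
which is impossible.

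Locally, the inverse is obtained by taking $\rho+\mathrm i\varphi$ to be a branch of $\log(2z)$ and $r=w-G(\varphi)$. So the image $\Omega$ is open, and $\rho,\varphi,r$ are smooth functions on $\Omega$ whose derivatives of orders one to three are $O(1)$. Since $\varphi$ is locally a branch of $\arg z$,
$$\operatorname{tr}\nabla^2\varphi=0.\tag{5}$$

*Step 2: the field.* Fix a smooth function $\zeta_0$ that equals $1$ on $[-2,2]$ and has compact support in $(-3,3)$. Put $\zeta=\zeta_0(P^2\rho)\,\zeta_0(P^2\|r\|)\,\zeta_0(3\varphi/n)$, and define
$$F_u=-P^7u,\qquad F_z=\zeta\,z\,(-P^7\rho+\mathrm iP^8u),\qquad F_w=\zeta\,\big(P^8u\,G'(\varphi)-P^7r\big).$$
Set $F_z=0$ and $F_w=0$ when $(z,w)\notin\Omega$. Then $F$ is smooth, and its derivatives of orders zero to two are $O(P^{12})$ on the unit ball. We use the losses that Lemma 5 gives for this field.

Let $x_0$ be the point where $y,u,\rho,\varphi,r$ all vanish, and let
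$$\mathcal T=\big\{\|y\|\le\tfrac1{10},\ |u|\le\tfrac1{10},\ |\rho|\le P^{-2},\ \|r\|\le P^{-2},\ |\varphi|\le n/3\big\}.$$
This set lies in the ball of radius $3/4$. Since $P\eta=o(P^{-2})$, the coordinates of Step 1 are defined on its $3P\eta$-neighborhood. On $\mathcal T$, the derivatives of $u,\rho,r,\varphi$ along $V$ are, respectively,
$$-P^7u,\qquad-P^7\rho,\qquad-P^7r,\qquad P^8u.$$
Therefore the function $\Theta=u+\varphi/P$ satisfies $\langle\nabla\Theta,V\rangle=0$ on $\mathcal T$.

*Step 3: the value of $\Theta$.* Put $\Lambda=\eta\sqrt T$, which has order $n\eta\ge1$. By (3),
$$T\eta^3\Gamma^2=O(\Lambda P^{-6}),\qquad \eta T/n=O(\Lambda).\tag{6}$$
Work on $\mathcal G$, with $t\le t_*$. By (4), $X_t-X_{t-1}=-\eta M_t+O_*(\eta^2\Gamma)$. A second-order Taylor expansion at $X_{t-1}$ gives
$$\varphi(X_t)-\varphi(X_{t-1})-\eta^2\langle\nabla\varphi,V\rangle=\eta\langle\nabla\varphi,N_t\rangle-\eta\langle\nabla\varphi,\bar A\rangle+\tfrac{\eta^2}2\langle\nabla^2\varphi,M_tM_t^\top\rangle+O_*(\eta^3\Gamma^2).$$

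We bound the maximal partial sums of the right-hand side up to time $t_*$. The event $\{t\le t_*\}$ belongs to $\mathcal F_{t-1}$, so (F2) bounds the contribution of the first term by $O_*(\Lambda)$. The second and fourth terms contribute $O_*(\Lambda)$, by Lemma 8(1) and (6).

For the third term, apply Lemma 6 to the fading sequence $M_tM_t^\top$.

- Its mean contributes $O(\eta^2T(\log n)/n)$, by (5) and Lemma 8(2).
- Its martingale part contributes $O_*(\eta^2\sqrt T)$, by (F2).
- Its telescoping part contributes $O_*(\eta^2\sqrt T+\eta^3T)$, by summation by parts. Here we use that $\nabla^2\varphi(X_t)$ has increments $O_*(\eta)$, and that the maximum of $T$ variables of size $O_*(1)$ is $O_*(\sqrt T)$.

Since $(\log n)/n\le\eta\Gamma^2$, each of these is $O_*(\Lambda)$.

Now divide the expansion by $P$, add the $u$-component of (4), and sum over time. The terms involving $V$ cancel, and $\Theta(X_0)=O_*(\eta)$. On $\mathcal G$ we obtain
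$$\max_{t\le t_*}\Big|\Theta(X_t)-\eta\sum_{t'=1}^t\langle e,N_{t'}\rangle+\eta t\langle e,\bar A\rangle\Big|=O_*(\Lambda/P).\tag{7}$$

*Step 4: the process stays in $\mathcal T$.* Apply Lemma 9 to $u$, to $\rho$ and to each real coordinate of $r$, with $\lambda=P^7$ and $B=1$. W.h.p. they are at most $2P^{-5/2}$ up to time $t_*$. Apply it to each coordinate of $y$, with $\lambda=P^{16}$ and $B=O(P^{13})$. W.h.p. these are $O(P^{-2})$ up to time $t_*$.

By (6), (7) and (F2), $\max_{t\le t_*}|\Theta(X_t)|=O_*(\Lambda)$ on $\mathcal G$. So w.h.p. $|\varphi(X_t)|=O(P^2\Lambda)=o(n)$ for all $t\le t_*$. These bounds give $X_{t_*}\in\mathcal T$, which forces $t_*=T$.

*Step 5: the statistic.* Define $\Phi_n=-\Theta/(\varsigma\Lambda)$ where $(z,w)\in\Omega$, and $\Phi_n=0$ elsewhere. W.h.p. $|\Theta(x_T)-\Theta(X_T)|=O(P\eta)=o(\Lambda)$. Hence (7) yields
$$\Phi_n(x_T)=-\frac1{\varsigma\sqrt T}\sum_{t=1}^T\langle e,N_t\rangle+\frac{\sqrt T}{\varsigma}\langle e,\bar A\rangle+o(1)$$
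in probability. By Lemma 8 and $\sqrt T/n\to\mu\sigma/(2L)$, this converges in law to $N(\vartheta\chi\mu/2,1)$.

Finally, $D_\alpha$ does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence on $\mathbb R$ (van Erven and Harremoës, 2014). The two limiting Gaussians have divergence $\alpha\chi^2\mu^2/2$, which completes the proof. ∎

### A.2 Proofs of Auxiliary Lemmas

#### Proof of Lemma 3

The function $\nu_j$ is the seminorm of a semi-inner product, and $\nu_j\le\|\cdot\|_\beta$. Since $\beta_1<\beta$ and $S_{jj}\ge1/d$, Cauchy–Schwarz gives $|m_j|=O(\nu_j)$. So $U$ is bounded.

Where $\nu_j>0$, we have $\|D\nu_j\|\le1$ and $\|D^2\nu_j\|\le1/\nu_j$. The quotient rule then bounds $DU_j$ and $D^2U_j$. The only potentially singular term is $m_jD^2\nu_j/(\tau+\nu_j)^2$, which is bounded because $|m_j|=O(\nu_j)$.

On the subspace $\{\nu_j=0\}$, we have $U_j(\mathbf g+\mathbf h)=m_j(\mathbf h)/\tau+O(\|\mathbf h\|_\beta^2)$. Off this subspace, $DU_j=Dm_j/\tau+O(\nu_j)$. Thus $DU_j$ exists and is continuous everywhere. A segment either lies in the subspace or meets it at most once, so $DU_j$ is Lipschitz.

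The last claim holds because a unit change at lag $l$ has norm $\beta^l$. ∎

#### Proof of Lemma 4

Let $\vartheta=0$, and let $p$ be the fraction of records of each type, which has order $1/P$. The map $U$ is equivariant under signed permutations of the coordinates. Those that preserve the two blocks also preserve the joint law of $(\xi_t,\pi_t^+,\pi_t^-)$. Hence $\mathbb EJ_t^+=p\operatorname{diag}(h_1I,h_2I)$ for some scalars $h_1,h_2$. Exchanging the blocks gives $\mathbb EJ_t^-=p\operatorname{diag}(h_2I,h_1I)$. Put
$$J_0=\frac{p(h_1+h_2)}2,\qquad\kappa=\frac{h_2-h_1}{h_1+h_2}.$$
It suffices to show that $h_1$ and $h_2$ have limits with $0<h_1^\infty<h_2^\infty$.

Let $\mathbf Z^{l,g}$ be the history with $g$ at lag $l$ and independent $N(0,\sigma^2I)$ vectors at all other lags. Define $\Psi(g)=\sum_l\mathbb EU(\mathbf Z^{l,g})$. By sign symmetry, the other lags drop out of the numerator, so
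$$\Psi_j(g)=\sum_l(1-\beta_1)\beta_1^l\;\mathbb E\frac{g_j}{\tau+\nu_j(\mathbf Z^{l,g})}.\tag{8}$$

The matrix $\mathbb EJ_t^+/p$ is the average, over records $i$ of type $+$, of $\sum_l\mathbb E[\partial_lU(\boldsymbol\xi_t)\mid i\in B_{t-l}]$. Under this conditioning, any given batch contains a further nonzero linear part with probability $O(1/P)$. Lemma 3 and dominated convergence therefore give
$$\mathbb EJ_t^+/p\to\mathbb E\,D\Psi(Z+c/b),$$
where $Z\sim N(0,\sigma^2I)$ and $c$ is uniform on $\{\pm\frac L2e_j:j\le k\}$.

Write $\nu=\nu_j(\mathbf Z^{l,g})$ and $\theta=(1-\beta_2)\beta_2^lS_{jj}$. Then
$$\frac{\partial}{\partial g_j}\frac{g_j}{\tau+\nu}=\frac{\tau+(\nu^2-\theta g_j^2)/\nu}{(\tau+\nu)^2}>0,$$
so $h_1^\infty>0$. We compare this expression across coordinates.

- If $S=I$, then $\nu^2-\theta g_j^2$ does not depend on $g$, and its law does not depend on $j$. The expression is strictly decreasing in $|g_j|$.
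- If $S=\mathbf 1\mathbf 1^\top/d$, then $\nu$ is the same for all $j$. The expression is strictly smaller for a coordinate with larger $|g_j|$.

In both cases, $\Delta(g)=\partial_{k+1}\Psi_{k+1}(g)-\partial_1\Psi_1(g)$ has the sign of $|g_1|-|g_{k+1}|$. It is also antisymmetric under the exchange of $g_1$ and $g_{k+1}$.

The density of $Z+c/b$ relative to that of $Z$ is a positive multiple of $\sum_{j\le k}\cosh(\theta'g_j)$, where $\theta'=L/(2b\sigma^2)$. After symmetrizing, $h_2^\infty-h_1^\infty$ is a positive multiple of
$$\mathbb E\big[\Delta(Z)\big(\cosh(\theta'Z_1)-\cosh(\theta'Z_{k+1})\big)\big]>0.$$

Finally, changing $\vartheta$ changes each $\xi_t$ by $O(1)$ on an event of probability $b/n$. It therefore changes $\boldsymbol\xi_t$ by $O(1/n)$ in expected $\|\cdot\|_\beta$-norm. By Lemma 3, both $A_t$ and $J_t^\pm$ change by $O(1/n)$ in $L^1$. ∎

#### Proof of Lemma 5

Write $R=P^{13}$. On $\mathcal W$ we have $\|y\|\le1$ and $\|DF+aI\|\le3R/\kappa$. The second derivative of $Q\pm C$ in a direction $(y',s')$ is therefore at least
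$$P^{16}\|y'\|^2-\frac{6R}{\kappa^2}\|y'\|\|s'\|+\frac R\kappa\|s'\|^2.$$
This is nonnegative once $P^{16}\ge9R/\kappa^3$, which holds for large $n$.

The first two derivatives of $q_\pm$ are $O(P^{16}/J_0)=O(\Gamma)$, and so are $V$ and $DV$. Since $\eta\Gamma\to0$ and the typed records have $\|c_i\|=L/2$, all losses are admissible.

By definition, $V=-\nabla Q+\kappa\Sigma\nabla C$. Since $\Sigma$ exchanges $y$ and $s$,
$$V_s=-as+\kappa\nabla_yC=F(s),\qquad V_y=-P^{16}y+(DF(s)+aI)^\top y.\qquad∎$$

#### Proof of Lemma 6

The resampling property gives $\mathbb E[Y_{t+j}\mid\mathcal F_t]-\mathbb EY_t=O_*(\beta^j)$. Define
$$H_t=\sum_{j\ge1}\big(\mathbb E[Y_{t+j}\mid\mathcal F_t]-\mathbb EY_t\big),\qquad M_t=Y_t-\mathbb EY_t+H_t-H_{t-1}.$$
Then $\mathbb E[M_t\mid\mathcal F_{t-1}]=0$. By the conditional Jensen inequality, resampling all times up to $t-l$ changes the $j$th term of $H_t$ by $O_*(\beta^{j+l})$. Thus $H_t$ is fading, and hence so is $M_t$. ∎

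#### Proof of Lemma 7

Let $\hat U_t=\hat m_t/(\tau+\sqrt{\hat v_t})$. Without bias correction, $\hat U_t=U(g_t,\dots,g_1,0,0,\dots)$. The correction multiplies each coordinate by $1+O(\beta^t)$. So $\hat U_t=O(1)$ and $x_t-x_{t-1}=O(\eta)$.

Set $x_t=x_0$ for $t<0$, and use $g_t=\xi_t+\eta\sum_\pm\pi_t^\pm\nabla q_\pm(x_{t-1})$ to define $g_t$ for $t\le0$ as well. By Lemma 3,
$$E_t:=\hat U_t-U(g_t,g_{t-1},\dots)=O_*(\beta^t).$$
Expand $U$ to first order at $\boldsymbol\xi_t$. The remainder is $O(\eta^2\Gamma^2)$. In the linear term, replacing $x_{t-l-1}$ by $x_{t-1}$ at lag $l$ costs $O(l\beta^l\eta^2\Gamma)$, which is summable in $l$. Thus
$$\hat U_t=A_t+\eta\sum_\pm J_t^\pm\nabla q_\pm(x_{t-1})+E_t+O(\eta^2\Gamma^2).$$

Define
$$X_t=x_t-\eta H_t-\eta^2\sum_\pm H_t^\pm\nabla q_\pm(x_t)+\eta\sum_{t'=1}^tE_{t'}=x_t+O_*(\eta).$$
When $\|x_{t-1}\|\le0.9$, the projection is inactive, so $x_t-x_{t-1}=-\eta\hat U_t$. Substituting the decompositions of $A_t$ and $J_t^\pm$ gives
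$$X_t-X_{t-1}=\eta N_t-\eta\bar A-\eta^2\sum_\pm(\mathbb EJ_t^\pm)\nabla q_\pm(x_{t-1})-\eta^2\sum_\pm H_t^\pm\big(\nabla q_\pm(x_t)-\nabla q_\pm(x_{t-1})\big)+O(\eta^3\Gamma^2).$$
The term containing $H_t^\pm$ is $O_*(\eta^3\Gamma)$. By Lemma 4 and (3), the term before it equals $\eta^2V(x_{t-1})+O(\eta^3\Gamma)$. Replacing $x_{t-1}$ by $X_{t-1}$ in $V$ costs a further $O_*(\eta^3\Gamma)$. ∎

#### Proof of Lemma 8

*Part 1.* For $\vartheta=0$, we have $\bar A=0$ by symmetry. For $\vartheta=\pm1$, insert the contribution $\vartheta Le/b$ of record $n$ into $\boldsymbol\xi_t$ one lag at a time. The change in $U$ from lag $l$ is $O(\beta^l)$, and it vanishes unless $n\in B_{t-l}$, an event of probability $b/n$.

Conditionally on this event, the history before the insertion converges in $L^1$ to a pure-noise history, on which $U$ has mean zero. Dominated convergence in $l$ gives
$$n\bar A\to b\,\mathbb E\Psi(Z+\vartheta Le/b).$$
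Since $\Psi$ is odd, the claim holds with $\psi=\langle e,\mathbb E\Psi(Z+Le/b)\rangle$. We show that $\psi>0$ in Part 4.

*Part 2.* By Lemma 6, the partial sums of $A_t-\bar A$ and of $M_t$ differ by $O_*(1)$. Comparing their covariances gives
$$\mathbb EM_0M_0^\top=\sum_{t\in\mathbb Z}\operatorname{Cov}(A_0,A_t).\tag{9}$$
For $\vartheta=0$, the law of $\xi_t$ is invariant under all signed permutations, so this matrix is a multiple of $I$. The sequence $A_t$ is bounded and fading, and changing $\vartheta$ changes it by $O(1/n)$ in $L^1$. Hence the $t$th covariance changes by $O(\min\{1/n,\beta^{|t|}\})$. These changes sum to $O((\log n)/n)$.

*Part 3.* Let $A_t^\circ=U(Z_t,Z_{t-1},\dots)$, and let $M_t^\circ$ be its martingale part. We have $\|A_t-A_t^\circ\|_{L^2}\to0$. Dominated convergence in the series of Lemma 6 gives $\|M_t-M_t^\circ\|_{L^2}\to0$. Thus $N_t+M_t^\circ$ is a martingale difference that tends to zero in $L^2$, uniformly in $t$. Its sum divided by $\sqrt T$ therefore tends to zero in $L^2$.

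The sequence $\langle e,M_t^\circ\rangle$ is a stationary, ergodic, square-integrable martingale difference whose law does not depend on $n$. It obeys the central limit theorem with variance $\varsigma^2=\mathbb E\langle e,M_0^\circ\rangle^2$ (Billingsley, 1961).

To compute this variance, write $\nu^{(t)}=\nu_1(Z_t,Z_{t-1},\dots)$, and let $Z_{0,1}$ be the first coordinate of $Z_0$. Expand the numerators in the analogue of (9) for $A_t^\circ$. By sign symmetry, only products of a noise coordinate with itself survive. Hence
$$\varsigma^2=\mathbb E\Big(\sum_{l\ge0}(1-\beta_1)\beta_1^l\frac{Z_{0,1}}{\tau+\nu^{(l)}}\Big)^2>0.\tag{10}$$

*Part 4.* Put $\bar\beta=1-\beta_2$, $c=L/(\sqrt2b)$ and $g=Z+Le/b$. By symmetry, $\psi=\sqrt2\,\mathbb E\Psi_1(g)$. For any $f$ that is even in $g_1$,
$$\mathbb E[g_1f(g)]=c\,\mathbb E[Wf(g)],\qquad\text{where }W=c^{-1}g_1\tanh(cg_1/\sigma^2)\ge0.$$
Taking $f=1$ and $f=g_1^2$ gives $\mathbb EW=1$ and $\mathbb E[Wg_1^2]=c^2+3\sigma^2$. Under the probability measure with density $W$, the mean of $\nu_1(\mathbf Z^{l,g})^2$ is therefore at most $\sigma^2+\bar\beta(c^2+2\sigma^2)$, for either choice of $S$.

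The function $v\mapsto1/(\tau+\sqrt v)$ is convex and decreasing. Applying Jensen's inequality in (8) gives
$$\psi\ge\frac{L/b}{(\tau+\sigma)\sqrt{1+\bar\beta(2+c^2/\sigma^2)}}>0.\tag{11}$$

Now assume $\bar\beta<1/2$. Given all other noise coordinates, $(\tau+\nu^{(l)})^{-2}$ is decreasing in $Z_{0,1}^2$, so the two are negatively correlated. Applying Jensen's inequality to the sum in (10), then this correlation inequality, and then the convexity of $x^{-2}$, we get
$$\varsigma^2\le\sigma^2\,\mathbb E(\tau+\nu^{(0)})^{-2}\le\frac{\sigma^2}{(\tau+\sigma)^2}\max\big\{1,\ \mathbb E(\sigma/\nu^{(0)})^2\big\}.$$
The variable $(\nu^{(0)}/\sigma)^2$ is a weighted sum of independent squared standard Gaussians. Its weights $\theta_i$ are at most $\bar\beta$ and sum to one. By concavity of the logarithm,
$$\mathbb E(\sigma/\nu^{(0)})^2=\int_0^\infty\prod_i(1+2\theta_ix)^{-1/2}\,dx\le\int_0^\infty(1+2\bar\beta x)^{-1/(2\bar\beta)}\,dx=\frac1{1-2\bar\beta}.$$
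Together with (11), this proves (2). ∎

#### Proof of Lemma 9

On $\mathcal G$ and for $1\le t\le t_*$, Taylor's theorem, (3), (4) and $\bar A=O(1/n)$ give
$$f(X_t)=(1-\lambda\eta^2)f(X_{t-1})+\eta Y_t+O_*(B\eta^2),\qquad Y_t=\mathbf 1\{t\le t_*\}\langle\nabla f(X_{t-1}),N_t\rangle.$$
The $Y_t$ are martingale differences of size $O_*(1)$. Unroll the recursion. The initial term is $O_*(\eta)$, and $\eta\le\lambda^{-1/2}$. The accumulated errors are $O_*(B/\lambda)$. For each fixed $t$, (F2) gives
$$\eta\sum_{t'\le t}(1-\lambda\eta^2)^{t-t'}Y_{t'}=O_*(\lambda^{-1/2}).$$
Applying (F1) over all $t\le T$ finishes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Use the construction of Appendix A.1 with $k=1$ and $\vartheta=0$. Fix a smooth function $F_0$ with $F_0(s)=\pm\frac12-s$ whenever $|s\mp\frac12|\le\frac14$, and apply Lemma 5 to $F=P^7F_0$. The linear parts and the terms $\pm C$ cancel from the empirical risk, which is therefore a positive multiple of $Q$.

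Start at $(y,s)=(0,\pm\frac12)$, and let $\mathcal T=\{|y|\le\frac1{10},\ |s\mp\frac12|\le\frac1{10}\}$. Take the horizon to be $\lceil n^c\rceil$. Apply Lemma 9 to $s\mp\frac12$ with $\lambda=P^7$ and $B=1$, and to $y$ with $\lambda=P^{16}$ and $B=O(P^{13})$. W.h.p. both functions are $o(1)$ at $X_t$ for all $t\le t_*$, so $X_t$ stays in $\mathcal T$ throughout the horizon.

Since $\mathcal G$ also holds w.h.p., the $s$-coordinate of $x_t$ w.h.p. keeps its initial sign for all $t\le n^c$. This sign distinguishes the two runs at every such time. ∎
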